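\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\CB{\mathcal{B}}
\def\CE{\mathcal{E}}
\def\CF{\mathcal{F}}
\def\CG{\mathcal{G}}
\def\CL{\mathcal{L}}
\def\CZ{\mathcal{Z}}
\def\eps{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\uH}{\underline{H}}
\newcommand{\oH}{\overline{H}}
\newcommand{\can}{\mathsf{c}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Posterior sparsity with spike and slab base measure]{Exact posterior sparsity for Dirichlet mixtures with spike and slab base measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many effects are declared non-null by a Gaussian Dirichlet process mixture whose base measure is an atom at zero plus a compactly supported slab. Suppose that a fraction $\eta_n$ of $n$ effects is non-null, with a law that is not singular. Whenever $\sqrt n\,\eta_n\to\infty$, that is down to the detection boundary, the posterior settles at the largest null mass compatible with an explicit number of moments of the truth. It follows that the number of non-null effects is recovered at the minimax rate, adaptively and without separation from zero. On the other hand, for a regular non-null density the bias, whose constant we compute, is of larger order than the posterior spread. Credible intervals then have asymptotic coverage zero. If the atom has Dirichlet mass less than one, the Bayes factor diverges in its favour even when no effect is null.
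\end{abstract}

\maketitle

\section{Introduction}

A species sampling prior is the law of a discrete random probability
\[
P=\sum_{j\ge1}W_j\delta_{Z_j}
\]
whose atoms are drawn independently from a base measure $H$. If $H$ charges the origin, a sample $\xi_1,\dots,\xi_n$ from $P$ consists of a block of exact zeros and of some clusters of non-zero values. For this reason the Dirichlet process with a spike and slab base measure is used in variable selection and in multiple testing, see \cite{Dunson08,Kim09,Bogdan08}. The prior law of the resulting partition is described by \cite{Canale17} for the Pitman--Yor process and by \cite{BL19} for arbitrary weights and base measure. In applications, however, the $\xi_i$ are observed with noise, and one reports the \emph{posterior} size of the block of zeros.

The available theory for Dirichlet mixtures says little about this quantity. It deals with the mixture density \citep{GvdV01}, with the mixing measure and its local features \citep{Nguyen13,Ascolani26,Local26}, and with Bayes estimates of the $\xi_i$ \citep{IK26}. Its loss functions do not distinguish an atom at zero from an atom near zero. As \cite{GRT08} point out in a related model, weak consistency bounds the null mass only from above, and they obtain the other bound by restricting the support of the prior. Optimal rates for a null proportion are known for tuned Fourier estimators, see \cite{CaiJin10,Gugu11}.

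In this paper the true effects have law $(1-\eta_n)\delta_0+\eta_n\nu$, where $\eta_n$ may tend to zero, and $\Lambda=\sqrt n\,\eta_n\to\infty$. Our main result, Theorem \ref{main}, states that under the posterior
\begin{equation}\label{intro}
P(\{0\})=1-\eta_n+\eta_n\eps_{k_n}\big(1+O(\Delta_{k_n})\big),\qquad k_n\sim\frac{\log\Lambda}{\log\log\Lambda}.
\end{equation}
Here $\eps_k$ is the Christoffel function of $\nu$ at zero, and $\Delta_k$ is essentially its relative increment. In words, the posterior chooses the largest null mass that is compatible with the moments which the data resolve. It therefore recovers the number of non-null effects at every sparsity level at which this is possible, and it does so at the minimax rate with no tuning, Theorem \ref{rates}.

Formula \eqref{intro} also reveals two failures, Theorem \ref{failure}. If $\nu$ has a regular density which is positive at zero, the posterior is biased by an amount of order $\eta_n/k_n$, while its spread is at most of order $\eta_n/k_n^2$. Hence credible intervals miss the truth. Moreover, if the Dirichlet mass of the atom is less than one, the Bayes factor supports the sharp hypothesis even though no effect is zero.

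Our approach does not go through tests, since the posterior odds at stake can be as small as a power of $\log n$. We compute instead the marginal likelihood of the null mass up to bounded factors, and find an inverse square law, Proposition \ref{square}. This needs the joint density of the moments of a gamma process with constants free of the dimension, Proposition \ref{density}, and equally precise coordinates for the Gaussian likelihood, Proposition \ref{coord}. The first builds on the matrix model of \cite{KN04} and on the link between Dirichlet processes and classical beta ensembles at high temperature, due to \cite{NTT26}. The results are limited to Dirichlet weights, a compactly supported slab and a known variance, and they do not cover a finitely supported $\nu$.

\section{Dirichlet mixtures with spike and slab base measure}

Let $I=[-M,M]$ and $H=a\delta_0+(1-a)H^c$, where $0<a<1$ and $H^c$ is a probability on $I$ with a strictly positive Lipschitz density $h$. For $\theta>0$ consider the model
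\[
P\sim DP(\theta H),\qquad \xi_i\,|\,P\overset{iid}{\sim}P,\qquad X_i\,|\,\xi_i\overset{ind}{\sim}N(\xi_i,1),\qquad i=1,\dots,n,
\]
and set $\theta_0=\theta a$, $\theta_1=\theta(1-a)$. Let $\varphi$ be the standard normal density and, for a finite measure $Q$ on $I$, let $f_Q(x)=\int\varphi(x-\mu)Q(d\mu)$. The data are in fact i.i.d.\ with density $f_0=f_{P_0}$, where
\[
P_0=(1-\eta)\delta_0+\eta\nu,\qquad 0<\eta=\eta_n\le1,
\]
and $\nu$ is a probability with infinite support and $\nu(\{0\})=0$. Its orthonormal polynomials satisfy $\mu p_j=b_{j+1}p_{j+1}+\alpha_{j+1}p_j+b_jp_{j-1}$. Throughout the paper we assume
\begin{equation}\tag{\bf H}\label{H}
\begin{split}
&\text{$\Lambda:=\sqrt n\,\eta_n\to\infty$, and there are constants $M'<M$ and $b>0$}\\
&\text{such that $\nu$ is supported by $[-M',M']$ and $b_j\ge b$ for all $j\geq 1$.}
\end{split}
\end{equation}
The measure $\nu$ may depend on $n$. For a fixed $\nu$, the condition on the $b_j$ holds as soon as $\nu$ has a non-zero absolutely continuous part, see (A3) in the Appendix.

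Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the prior, on $M'$ and on $b$. All statements are meant for $n$ large.

Write $\|q\|_\nu$ for the norm of $L^2(\nu)$, set $K_j(\mu)=\sum_{i<j}p_i(0)p_i(\mu)$, and define
\begin{gather*}
\eps_j=\frac1{K_j(0)}=\min\{\|q\|_\nu^2:\deg q<j,\ q(0)=1\},\\
\Delta_j=\eps_j\big(p_{j-1}(0)^2+p_j(0)^2\big)+j^{-2}.
\end{gather*}
Since $b\le b_j\le M$ and $|\alpha_j|\le M$, the recurrence gives $c^j\le\eps_j\le1$ and $\Delta_j\le C$. It also gives, for $|i-j|\le10$,
\begin{equation}\label{shift}
\Delta_i\asymp\Delta_j,\qquad \eps_i\asymp\eps_j,\qquad \eps_i=\eps_j(1+O(\Delta_j)).
\end{equation}

We next specify the number of resolved moments. For complex $z$ let $\kappa_z(x)=e^{zx-z^2/2}$, and let $U=\log(f_0/\varphi)=\log\int\kappa_\mu P_0(d\mu)$. Then $|U(0)|\le M^2/2$, $|U'|\le M$ and $0\le U''\le M^2$. Put
\begin{gather*}
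B_j=(b_1\cdots b_j)^2,\qquad \bar U_j=\frac1{2\pi}\int_0^{2\pi}U\big(2\sqrt{2j}\cos t\big)\,dt,\\
s(j)=\frac{\Lambda B_je^{-\bar U_j/2}}{\sqrt{(2j)!}},\qquad k=k_n=\max\{j:s(j)\ge j^6\},\qquad s=s(k).
\end{gather*}
As $s(j+1)/s(j)\asymp1/j$, one has
\begin{equation}\label{sizes}
k^6\le s\le Ck^7,\qquad \log\Lambda=k\log k+O(k).
\end{equation}
In particular $k\sim\log\Lambda/\log\log\Lambda$ and $C^k=\Lambda^{o(1)}$. The centre and the scale of the posterior will be
\[
\lambda_n=1-\eta+\eta\eps_k,\qquad \tau_n=\eta\eps_k\Delta_k.
\]
Classically, $\lambda_n$ is the supremum of the masses at zero of the measures on $\R$ that share the moments of $P_0$ up to order $2k-2$, see \cite{Akhiezer65}.

It is convenient to remove the normalization of $P$. Let $\Pi$ be the law of $Q=w\delta_0+G$, where $w$ is Gamma$(\theta_0,1)$ and $G$ is an independent gamma process with shape measure $\theta_1H^c$. Then $T=Q(I)$ is independent of $P=Q/T\sim DP(\theta H)$. Define
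\[
\ell(Q)=\sum_{i=1}^n\log\frac{f_Q}{f_0}(X_i)-n(T-1),\qquad \Pi_n(dQ)\propto e^{\ell(Q)}\Pi(dQ).
\]
Since $e^{\ell}$ is the likelihood ratio of $P$ times $T^ne^{-n(T-1)}$, the law of $P$ under $\Pi_n$ is its posterior. We also use $\Pi_n$ for the joint posterior of $Q$ and $(\xi_i)$. We write $Y_n=O_\Pi(r_n)$ if $\E\,\Pi_n(|Y_n|>A_nr_n)\to0$ whenever $A_n\to\infty$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f_0)$, and set
\[
\Phi(Q)=\sqrt n\Big(\frac{f_Q}{f_0}-1\Big)=\sqrt n\,e^{-U}\!\int\kappa_\mu\,(Q-P_0)(d\mu),\qquad \CB=\{Q:\|\Phi(Q)\|\le k^3\}.
\]

\begin{lemma}\label{lan}
There is a random $\Xi\in L^2(f_0)$, with $\E\langle\Xi,v\rangle^2\le\|v\|^2$ for all $v$, such that the following holds with probability tending to one, where $\CE(v)=\langle\Xi,v\rangle-\|v\|^2/2$:
\begin{itemize}
\item[(i)] $\|\Xi\|\le k$, and $|\ell(Q)-\CE(\Phi(Q))|\le1$ for $Q\in\CB$;
\item[(ii)] $\ell(Q)\le-k^3\|\Phi(Q)\|/4$ for $Q\notin\CB$;
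\item[(iii)] $\int e^\ell d\Pi\ge\eta^{\theta_1+1}e^{-k^3}$ and $\Pi_n(\CB^c)\le e^{-k^5}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=f_Q/f_0-1$, let $\He_j$ be the monic Hermite polynomials and let $m_j$ be the moments of $Q-P_0$. Then
\[
u=\sum_{j\ge0}\frac{m_j}{j!}\,e^{-U}\He_j,\qquad m_j=\langle\He_j,u\rangle.
\]
On $\CB$ one has $\|u\|\le\eta$. Hence $|m_j|\le C\eta$ for $j\le2$ and $\int\mu^2dQ\le C\eta$, so that $|m_j|\le CM^j\eta$ for all $j$. By (A6), $\|e^{-U}\He_j\|\le C^{j+1}\sqrt{j!}$, and \eqref{sizes} gives
\begin{equation}\label{tail}
\Lambda\sum_{j>4k}\frac{M^j}{j!}\|e^{-U}\He_j\|\le\Lambda^{-1+o(1)}.
\end{equation}
Let $u'$ be the part of $u$ with $j>4k$, and let $\mathbb G_n$ be the empirical process. By \eqref{tail}, the quantities $\sqrt n\|u'\|$, $\sqrt n|\mathbb G_nu'|$ and $(\sum_iu'(X_i)^2)^{1/2}$ are $O_P(\Lambda^{-1/2})$ uniformly on $\CB$.

The function $u-u'$ lies in the space $\{e^{-U}q:\deg q\le4k\}$, on which
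\[
\|e^{-U}q\|_{L^4(f_0)}\le C\|q\|_{L^8(\varphi)}\le C^k\|q\|_{L^1(\varphi)}\le C^k\|e^{-U}q\|.
\]
Take an orthonormal basis $(u_j)$ of this space and put $\Xi=\sum_j(\mathbb G_nu_j)u_j$, so that $\E\|\Xi\|^2\le4k+1$. By the bound on fourth moments, the empirical Gram matrix of $(u_j)$ is within $O_P(C^kn^{-1/2})$ of the identity, and $\max_{i,j}|u_j(X_i)|=O_P(C^kn^{1/4})$. Since $\sqrt n\ge\Lambda$, both $\max_i|u(X_i)|$ and $\sum_iu(X_i)^2-\|\Phi\|^2$ are $O_P(\Lambda^{-1/3})$ uniformly on $\CB$. Now (i) follows from
\[
\ell(Q)=\mathbb G_n\Phi-\tfrac12\sum_iu(X_i)^2\big(1+O(|u(X_i)|)\big).
\]
By (i), $\ell\le-k^6/4$ where $\|\Phi\|=k^3$. As $\ell$ is concave and $\ell(P_0)=0$, this yields (ii).

In view of (i) and (ii), statement (iii) follows from
\begin{equation}\label{mass}
\Pi(\|\Phi\|\le1)\ge\eta^{\theta_1+1}\Lambda^{-Ck},\qquad \Pi(\|\Phi\|\le t)\le C(t\eta)^{\theta_1+1}\quad(t\ge1).
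\end{equation}
For the first bound, take the Gauss quadrature of $\nu$ with $2k+1$ nodes and cut $I$ into $\lceil\Lambda^2\rceil$ equal cells. Require that $G/\eta$ match the quadrature within $\Lambda^{-2}$ on each cell containing a node, and on the union of the other cells. The law of $G/\eta$ dominates $\eta^{\theta_1}$ times that of $G$, by (A5). By independence of the increments, the requirement has probability at least $\eta^{\theta_1}\Lambda^{-Ck}$. Require also $0\le w-(1-\eta)\le c\eta/\Lambda$. This has probability at least $\eta\Lambda^{-C}$, as one sees by treating $\eta\le1/2$ and $\eta>1/2$ separately. The map $\mu\mapsto e^{-U}\kappa_\mu$ is bounded and Lipschitz from $I$ to $L^2(f_0)$, so \eqref{tail} shows that $\|\Phi\|\le1$ under these requirements.

For the second bound we may assume $t\eta\le1/2$. Then $\|\Phi\|\le t$ implies the independent events $|T-1|\le t\eta$ and $\int\mu^2dP\le Ct\eta$. The former has probability at most $Ct\eta$. For the latter use
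\begin{align*}
\Pi(T\le1)\,\Pi\Big(\int\mu^2dP\le y\Big)&\le\Pi\Big(\int\mu^2dG\le y\Big)\\
&\le\exp\Big(1-\theta_1\int\log(1+\mu^2/y)\,dH^c\Big)\le Cy^{\theta_1}.\qedhere
\end{align*}
\end{proof}

\section{Moments of the slab under the prior and the likelihood}

The data see $Q$ through about $2k$ moments. Once $w$ is fixed, these must be supplied by $G$. We first compute the prior density of the moments of $G$, and then express it in coordinates in which the likelihood is simple.

\subsection{Explicit expression of the prior density}

We use the canonical moments $\can_i$, the ranges $r_i$ and the Hankel determinants $\uH_i,\oH_i$ recalled in the Appendix. Define on $I$
\[
V(\mu)=2\theta_1\int\log|\mu-y|\,H^c(dy)-\log h(\mu).
\]
This is the potential for which $H^c$ is the equilibrium measure of a log-gas at high temperature, see \cite{Spohn20}. An integration by parts shows that $V$ is absolutely continuous with $V'\in L^2(I)$. Thus $V$ is H\"older of order $1/2$ and has bounded variation. In particular,
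\begin{equation}\label{interlace}
\text{the sums of $V$ over two interlacing sets differ by at most $C$.}
\end{equation}
For a moment vector $m=(m_0,\dots,m_L)$, let $V_L(m)$ be the sum of $V$ over its $\lceil L/2\rceil$ Gauss nodes. Let $\beta_i$ be the Beta$(\theta_1+1,\theta_1+1)$ density for odd $i$ and the Beta$(\theta_1,\theta_1+2)$ density for even $i$. Set $L'=2\lfloor L/2\rfloor$.

\begin{proposition}\label{density}
For every $L\ge1$, the moments of $G$ of orders $0,\dots,L$ have a density between $cD_L$ and $CD_L$ on the interior of the moment cone, where
\begin{align}
D_L(m)&=\varkappa_L\,m_0^{\theta_1-1}e^{-m_0-V_L(m)}\prod_{i=1}^L\frac{\beta_i(\can_i)}{r_i}\label{D1}\\
&=\varkappa_L'\,e^{-m_0-V_L(m)}\Big(\frac{\uH_L\oH_L}{\uH_{L-1}\oH_{L-1}}\Big)^{\theta_1}\frac{\oH_{L'}}{\uH_{L'}}\,\frac1{\uH_{L-1}\oH_{L-1}}.\label{D2}
\end{align}
Here $\varkappa_L,\varkappa_L'$ are normalizing constants, $\varkappa_{L+1}\asymp\varkappa_L$, and $c,C$ do not depend on $L$.
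\end{proposition}

\begin{proof}
Let $(z_1,\dots,z_J)\in I^J$ have density proportional to
\begin{equation}\label{gas}
\prod_{i<j}|z_i-z_j|^{2\theta_1/J}\prod_ie^{-V(z_i)},
\end{equation}
and let $F_J$ be its empirical measure. Let $P_J=\sum_iW_i\delta_{z_i}$, with Dirichlet weights of common parameter $\theta_1/J$ independent of the $z_i$. Given $F_J$, this is a $DP(\theta_1F_J)$.

We first show that $F_J\to H^c$ in probability. With respect to $(H^c)^{\otimes J}$, the density \eqref{gas} is proportional to $e^{\theta_1Y}$, where
\[
Y=\frac1J\sum_{i\ne j}\log|z_i-z_j|-J\iint\log|x-y|\,(2F_J-H^c)(dx)H^c(dy).
\]
The mean of $Y$ under $(H^c)^{\otimes J}$ is bounded, so the normalizing constant is bounded below by Jensen's inequality. The kernel $g(x)=\frac12\log(x^2+J^{-2})$ dominates $\log|x|$, and their difference has integral $\pi/J$. It is also conditionally negative definite. Therefore
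\[
Y\le J\iint g(x-y)\,d(F_J-H^c)^{\otimes2}+\log J+C\le\log J+C.
\]
Deviations of $F_J$ from $H^c$ are exponentially unlikely under $(H^c)^{\otimes J}$, and hence under \eqref{gas}. By (A7), $P_J$ converges in law to $DP(\theta_1H^c)$.

Without the factor $\prod_ie^{-V(z_i)}$, the canonical moments of $P_J$ would be independent with beta densities $\beta_{i,J}\to\beta_i$, by Proposition \ref{KN}. The $z_i$ are the eigenvalues of the Jacobi matrix of $P_J$. Delete its row and column of index $\lceil L/2\rceil+1$. By (A2), the upper block has the Gauss nodes as eigenvalues, and the lower block depends only on $(\can_i)_{i>L}$. By Cauchy interlacing and \eqref{interlace}, $\sum_iV(z_i)$ is within $C$ of $V_L$ plus a function of $(\can_i)_{i>L}$. Thus the density of $(\can_1,\dots,\can_L)$ is within a factor $e^{2C}$ of the normalized version of $e^{-V_L}\prod_{i\le L}\beta_{i,J}$. These two inequalities between measures persist as $J\to\infty$, because canonical moments are continuous at measures with infinite support.

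Now $m_0$ is Gamma$(\theta_1,1)$ and independent of $G/m_0$, and the map from canonical to ordinary moments is triangular with diagonal $(r_i)$. This proves \eqref{D1}, and $\varkappa_{L+1}\asymp\varkappa_L$ follows from \eqref{interlace}. Finally,
\[
\prod_{i\le L}\beta_i(\can_i)\propto\prod_{i\le L}\big(\can_i(1-\can_i)\big)^{\theta_1}\prod_{i\le L,\ i\text{ even}}\frac{1-\can_i}{\can_i}\propto\Big(\frac{r_{L+1}}{m_0}\Big)^{\theta_1}\frac{m_0\oH_{L'}}{\uH_{L'}}
\]
and $\prod_{i\le L}r_i\propto\uH_{L-1}\oH_{L-1}$ by (A1), which gives \eqref{D2}.
\end{proof}

\subsection{Coordinates adapted to the likelihood}

Ordinary moments are too badly conditioned for our purpose. We shall use moments weighted by a suitable analytic function. Set
\[
N=2k,\qquad R=\sqrt N,\qquad s_d=sR^{-d},\qquad \Psi_\pm(z)=\exp\big(\tfrac12|z|^2\pm\tfrac12U(2\re z)\big).
\]

\begin{lemma}\label{schur}
If $\varsigma$ is the area measure of the plane or the arc length on $|z|=R$, then
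\[
\int\Big|\int F(z)\kappa_z(x)\,\varsigma(dz)\Big|^2e^{\pm U(x)}\varphi(x)\,dx\le C\int|F|^2\Psi_\pm^2\,d\varsigma
\]
for every $F$ with $F\Psi_\pm\in L^1(\varsigma)$.
\end{lemma}

\begin{proof}
Let $z=\alpha+i\beta$ and $\zeta=\alpha'+i\beta'$. Completing the square, the modulus of $\int\kappa_z\overline{\kappa_\zeta}e^{\pm U}\varphi$ equals
\[
e^{(|z|^2+|\zeta|^2-(\alpha-\alpha')^2)/2}\,\Big|\int e^{i(\beta-\beta')x\pm U(x)}\varphi(x-\alpha-\alpha')\,dx\Big|.
\]
As $U'$ and $U''$ are bounded, two integrations by parts bound the last integral by $Ce^{\pm U(\alpha+\alpha')}/(1+(\beta-\beta')^2)$. Moreover $U(\alpha+\alpha')$ is within $M|\alpha-\alpha'|$ of $(U(2\alpha)+U(2\alpha'))/2$. The whole expression is thus at most
\[
C\,\Psi_\pm(z)\Psi_\pm(\zeta)\,\frac{e^{-(\alpha-\alpha')^2/4}}{1+(\beta-\beta')^2}.
\]
The fraction has a bounded integral against $\varsigma(d\zeta)$, and Schur's test concludes.
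\end{proof}

Let $\omega=p_k^2$, whose leading coefficient is $1/B_k$. Let $\mu_1,\dots,\mu_k$ be the zeros of $p_k$, and $\omega_{ij}(z)=\omega(z)/((z-\mu_i)(z-\mu_j))$ for $1\le i,j\le k$. The function
\[
\Theta(z)=\tfrac12U(2\re z)+\log|B_k\omega(z)z^{-N}|
\]
is $C$-Lipschitz on $|z|\ge R/4$, since the gradient of the second term is $O(N/|z|^2)$. On $|z|=R$ it is $O(R)$ and has mean $\bar U_k/2$.

Let $E$ be the zero-free analytic function on $|z|<R$, continuous up to the boundary, such that $E(0)=1$ and $|E|=e^{\bar U_k/2-\Theta}$ on $|z|=R$. It is positive on the real axis, and the Schwarz formula gives $|\log E(z)|\le C|z|$ for $|z|\le R/2$. Hence $E$, $1/E$, $E'$ and $E''$ are bounded on $I$. By Stirling's formula,
\begin{equation}\label{circle}
\frac{|E\omega|}{\Psi_-}=\Gamma:=\frac{R^Ne^{(\bar U_k-N)/2}}{B_k}\asymp\frac{\Lambda}{s\sqrt R}\qquad\text{on }|z|=R.
\end{equation}

With $Q$ we associate the signed measure $\rho=\eta^{-1}E\,(Q-P_0)$ and the sequence $\bx(Q)=(x_d)_{d\ge-N}$ defined by
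\[
\omega(z)\int\frac{\rho(d\mu)}{z-\mu}=\sum_{d\ge-N}x_dz^{-d-1},\qquad|z|>M.
\]
For $d\ge0$ this means $x_d=\int\mu^d\omega\,d\rho$. Let $[z^d]$ denote a Laurent coefficient on $|z|=2M$, and $|F|_\infty=\sup_{|z|=2M}|F|$. For any real sequence $\bx=(x_d)_{d\ge-N}$ and $F$ analytic on $|z|\le2M$, define
\begin{gather*}
\rho_\bx(F)=\sum_dx_d\,[z^d]\frac F\omega,\qquad e_d=\Lambda\,[z^d]\frac{e^{-U}\kappa_z}{E(z)\omega(z)},\\
\|\bx\|_+=\sup_{d\ge0}M^{-d}|x_d|,\qquad \|\bx\|_-=\max_{i,j}\big(|\rho_\bx(\omega_{ij})|+|\rho_\bx(z\omega_{ij})|\big).
\end{gather*}
Note that $\|\bx\|_-$ is a norm of $(x_d)_{d<0}$. For $\bx=\bx(Q)$, Cauchy's formula gives
\[
\rho_\bx(F)=\int F\,d\rho,\qquad \Phi(Q)=\sum_dx_de_d.
\]
Cauchy's estimates, and division of $F$ by $(z-\mu_i)(z-\mu_j)$, give for every $\bx$
\begin{equation}\label{division}
|\rho_\bx(F\omega)|\le2|F|_\infty\|\bx\|_+,\qquad|\rho_\bx(F\omega_{ij})|\le C|F|_\infty(\|\bx\|_-+\|\bx\|_+).
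\end{equation}

The next result says that $s_d$ is the signal to noise ratio of $x_d$, whether or not the other coordinates are known.

\begin{proposition}\label{coord}
For $d\ge0$ one has $\|e_d\|\le Cs_d$. Moreover there are $\psi_0,\dots,\psi_{20}$ in $L^2(f_0)$ with $\|\psi_d\|\le C/s_d$ such that, if $\|\bx\|_+<\infty$ and $y=\sum_dx_de_d$,
\begin{align}
|x_d-\langle\psi_d,y\rangle|&\le Ck^{-3}\|\bx\|_+\qquad(0\le d\le20),\label{test}\\
\|\bx\|_-&\le C\big(k^{-6}\|y\|+k^{-3}\|\bx\|_+\big).\label{head}
\end{align}
\end{proposition}

\begin{proof}
Write $e_d$ as a Cauchy integral on $|z|=R$. Lemma \ref{schur} with the minus sign and \eqref{circle} give $\|e_d\|^2\le C\Lambda^2\Gamma^{-2}R^{-2d-1}\le Cs_d^2$.

To build the $\psi_d$ we approximate $E$ by an entire function. Let
\[
g(z)=\frac{N!}{2\pi R^{2N+1}z^N}\int_{|\zeta|=R}\zeta^NE(\zeta)e^{z\bar\zeta}\,|d\zeta|.
\]
Expanding the exponential shows that $g$ is entire and real on $\R$, with $g(0)=1$. For $|z|\ge R/4$ and $|\zeta|=R$, \eqref{circle} yields
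\[
\big|\omega(z)z^{-N}\zeta^NE(\zeta)e^{z\bar\zeta}\big|=e^N\,\Gamma\,\Psi_-(z)\,e^{\Theta(z)-\Theta(\zeta)-|z-\zeta|^2/2}.
\]
Since $N!/R^{2N+1}\asymp e^{-N}$ and $\Theta$ is Lipschitz, it follows that
\begin{equation}\label{point}
|\omega(z)g(z)|\le C\,\Gamma\,\Psi_-(z)\,e^{-(|z|-R)^2/4}.
\end{equation}
In particular $|g/E|\le C$ on $|z|=R$, and hence on the whole disc. For $|z|\le R/4$ the left side of \eqref{point} is then at most $B_k^{-1}(R/4)^Ne^{CR}$, while the right side is at least $B_k^{-1}R^Ne^{-3N/4-CR}$. So \eqref{point} holds everywhere. The same argument gives \eqref{point} with $\omega_{ij}$ or $z\omega_{ij}$ in place of $\omega$.

Let $q_*$ be the Taylor polynomial of degree five of $E/g$ at zero, and $\chi=q_*g/E$. The $d$-th Taylor coefficient of $g/E$ is $O(R^{-d})$, so $|q_*(z)|\le C(1+|z|/R)^5$. Thus $\chi-1$ is bounded on $|z|\le R$ and vanishes to order six at zero, which gives $|\chi-1|_\infty\le Ck^{-3}$.

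For $F$ equal to $z^d\omega$ $(0\le d\le20)$, $\omega_{ij}$ or $z\omega_{ij}$, define by an area integral
\[
\psi_F=\frac1{\pi\Lambda}\int(Fq_*g)(\zeta)\,\kappa_{\bar\zeta}\,e^{-|\zeta|^2}d\zeta.
\]
Since $\int\kappa_{\bar\zeta}\kappa_z\varphi=e^{\bar\zeta z}$, the reproducing formula of the Bargmann--Fock space gives $\int\psi_F\kappa_z\varphi=\Lambda^{-1}(Fq_*g)(z)$. Therefore
\[
\langle\psi_F,y\rangle=\rho_\bx(F\chi).
\]
By Lemma \ref{schur} with the plus sign, $\|\psi_F\|^2\le C\Lambda^{-2}\int|Fq_*g|^2\Psi_-^{-2}$. By \eqref{point} and \eqref{circle}, this is at most $C/s_d^2$ for $F=z^d\omega$, and at most $C/s^2$ in the other cases.

Put $\psi_d=\psi_{z^d\omega}$. As $x_d=\rho_\bx(z^d\omega)$, the first inequality in \eqref{division} gives \eqref{test}. The second one gives $\|\bx\|_-\le C\|y\|/s+Ck^{-3}(\|\bx\|_-+\|\bx\|_+)$, and \eqref{head} follows.
\end{proof}

The measure $\mu^2\omega\rho=\mu^2\omega E\,(G/\eta-\nu)$ has total variation at most $|x_2|+C$. Hence, for every $Q$,
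\begin{equation}\label{apriori}
\|\bx(Q)\|_+\le C(1+|x_0|+|x_1|+|x_2|).
\end{equation}
Combining this with \eqref{test} for $d\le2$, and then with \eqref{head}, one obtains
\begin{equation}\label{onball}
\|\bx(Q)\|_+\le C,\qquad\|\bx(Q)\|_-\le k^{-2}\qquad\text{for }Q\in\CB.
\end{equation}

\subsection{The effect of the spike}

Fix a small constant $\delta>0$. For $0\le l\le20$, let $\bx^{(l)}$ be $\bx$ with the entries of index $d\ge l$ set to zero, and let
\[
\CG_l=\{\bx=\bx^{(l)}:\ \|\bx\|_-\le k^{-2},\ |x_d|\le\delta\text{ for }0\le d<l\}\subset\R^{N+l}.
\]
The functionals $\rho_\bx$ and $\rho_{\bx^{(l)}}$ agree on polynomials of degree less than $N+l$. Put $m_\bx(F)=\int FE\,d\nu+\rho_\bx(F)$, and let $\sigma$ be any of the weights $1$, $M\pm\mu$, $M^2-\mu^2$.

\begin{lemma}\label{chris}
If $\delta$ is small enough, $\bx\in\CG_l$ and $k-1\le j\le k+10$, then $m_\bx(\sigma q^2)\asymp\|q\|_\nu^2$ for $\deg q<j$, and
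\begin{gather}
|\rho_\bx(\sigma q^2)|\le Ck^{-2}\|q\|_\nu^2\qquad\text{for }\deg q<k-1,\label{low}\\
\min\{m_\bx(\sigma q^2):\deg q<j,\ \sigma(0)q(0)^2=1\}=\eps_k(1+O(\Delta_k)).\label{minimum}
\end{gather}
\end{lemma}

\begin{proof}
If $\deg q<k$, write $q=\sum_it_i\,p_k/(z-\mu_i)$. The summands are orthogonal in $L^2(\nu)$ by Gauss quadrature, so replacing $t_i$ by $|t_i|$ preserves the norm. Looking at the component along $p_{k-1}$ gives $\sum_i|t_i|\le b_k\|q\|_\nu$. By the recurrence and \eqref{H}, each of $p_k,\dots,p_{k+10}$ is a combination of $p_{k-1}$ and $p_{k-2}$ with polynomial coefficients bounded on $|z|\le 2M$. Thus every $q$ of degree at most $k+10$ can be written
\[
q=\sum_iF_i\,\frac{p_k}{z-\mu_i},\qquad\sum_i|F_i|_\infty\le C\|q\|_\nu,
\]
with polynomials $F_i$. In particular $|q/p_k|_\infty\le C\|q\|_\nu$. Apply Cauchy's estimates to the part of $\bx$ with $d\ge0$, and \eqref{division} to the part with $d<0$. For two such polynomials this gives
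\begin{equation}\label{bilinear}
|\rho_\bx(\sigma q_1q_2)|\le C\delta\,|q_1/p_k|_\infty|q_2/p_k|_\infty+Ck^{-2}\|q_1\|_\nu\|q_2\|_\nu.
\end{equation}
The first term is absent if $\deg(\sigma q_1q_2)<N$. Since $\sigma E\asymp1$ on the support of $\nu$, the first assertion and \eqref{low} follow.

Let $q_0=\eps_jK_j$, so that $q_0(0)=1$ and $\|q_0\|_\nu^2=\eps_j$. The Christoffel--Darboux formula reads
\[
\mu q_0=\eps_jb_j\big(p_{j-1}(0)p_j-p_j(0)p_{j-1}\big).
\]
Together with \eqref{shift}, it shows that $\|\mu q_0\|_\nu^2$, $|q_0/p_k|_\infty^2$ and $\int\mu q_0^2\,d\nu$ are all $O(\eps_k\Delta_k)$. Expanding $\sigma E$ to second order at zero and using \eqref{bilinear}, we get
\[
m_\bx(\sigma q_0^2)=\sigma(0)\eps_k(1+O(\Delta_k)).
\]
If $\deg q_1<j$ and $q_1(0)=0$, then $\int q_0q_1\,d\nu=0$, and in the same way
\[
|m_\bx(\sigma q_0q_1)|\le C\sqrt{\eps_k\Delta_k}\,\|q_1\|_\nu.
\]
As $m_\bx(\sigma q_1^2)\ge c\|q_1\|_\nu^2$, adding $q_1$ to $q_0$ lowers the form by at most $C\eps_k\Delta_k$. This proves \eqref{minimum}.
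\end{proof}

\begin{lemma}\label{spike}
There are a constant $A_0$ and numbers $\mathcal D_n>0$ such that:
\begin{itemize}
\item[(i)] $w\le\lambda_n+A_0\tau_n$ for every $Q\in\CB$;
\item[(ii)] for $0\le w\le\lambda_n-A_0\tau_n$ and $0\le l\le20$, the prior density of $\bx^{(l)}(Q)$ given $w$ is of exact order $\mathcal D_n(\lambda_n-w)^{-2}$ on $\CG_l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=(w-1+\eta)/\eta$, so that $\lambda_n-w=\eta(\eps_k-t)$ and
\[
EG=\eta\,(E\nu+\rho-t\delta_0).
\]
This measure is positive. If $Q\in\CB$, then $\bx^{(0)}(Q)\in\CG_0$ by \eqref{onball}. Hence $t$ is at most the minimum in \eqref{minimum} for $\sigma=1$ and $j=k$, which is (i).

For (ii), let $L=N+l-1$. Given $w$, the vector $\bx^{(l)}(Q)$ is an affine triangular function of the moments of $EG$ up to order $L$, with diagonal entries $1/(\eta B_k)$. A point $\bx\in\CG_l$ corresponds to the functional $\eta(m_\bx-t\delta_0)$. We compare the factors of \eqref{D2} at this functional with those at $\eta E\nu$.

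The determinants of orders $L-1$ and $L$ are Gram determinants of the forms in Lemma \ref{chris}. The eigenvalues of the form of $m_\bx$ relative to that of $E\nu$ lie in $[c,C]$. By \eqref{low} and interlacing, all but a bounded number of them are $1+O(k^{-2})$. So the determinants of $m_\bx$ and of $E\nu$ have the same order. Subtracting $t\delta_0$ is a perturbation of rank one. It multiplies a determinant by $1-t/\eps'$, where $\eps'\asymp\eps_k$ is the corresponding minimum in \eqref{minimum}. If $A_0$ is large,
\[
1-t/\eps'\asymp1-t/\eps_k>0.
\]
Hence the forms remain positive definite, and the moment vector is interior to the cone. The exponents of the determinants in \eqref{D2} add up to $-2$, so these determinants contribute the factor $(1-t/\eps_k)^{-2}$.

To compare the values of $V_L$, restrict the two forms that define the Gauss nodes to $\{q:\deg q<k-1,\ q(0)=0\}$. The codimension is bounded, so by \eqref{interlace} the sum of $V$ over the eigenvalues changes by $O(1)$. On this subspace $\delta_0$ plays no role. By \eqref{low} and the min-max principle, the restricted eigenvalues for $m_\bx$ and for $E\nu$ differ by $O(k^{-2})$. There are fewer than $k$ of them and $V$ is H\"older of order $1/2$, so the two values of $V_L$ differ by $O(1)$.

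Both total masses are bounded. Thus $e^{-m_0}$, and the density (A5) of the law of $EG$ with respect to that of $G$, are of order one. The density in (ii) is therefore of exact order
\[
(\eta B_k)^{L+1}D_L(\eta E\nu)\,(1-t/\eps_k)^{-2}.
\]
Finally, for $\eta E\nu$ and $N\le i\le N+20$, both $m_i-m_i^-$ and $m_i^+-m_i$ are of order $\eta B_k$, by (A1) and \eqref{H}. Hence $r_i\asymp\eta B_k$ and $\beta_i(\can_i)\asymp1$. By \eqref{D1}, the order of $(\eta B_k)^{L+1}D_L(\eta E\nu)$ does not depend on $l$.
\end{proof}

\section{Asymptotic behaviour of the number of null effects}

Let $\CL(w)$ be the prior expectation of $e^{\ell(Q)}\mathbf 1\{Q\in\CB\}$ given $w$. The posterior density of $w$, restricted to $\CB$, is proportional to $w^{\theta_0-1}e^{-w}\CL(w)$. We begin with the inverse square law.

\begin{proposition}\label{square}
For every $\alpha>0$ there are a constant $C_\alpha$ and positive random variables $Y_n$ such that, with probability at least $1-\alpha$,
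\[
\frac{Y_n}{C_\alpha(\lambda_n-w)^2}\le\CL(w)\le\frac{C_\alpha Y_n}{(\lambda_n-w)^2}\qquad\text{for all }0\le w\le\lambda_n-A_0\tau_n.
\]
\end{proposition}

\begin{proof}
In this proof constants may depend on $\alpha$. Let $\pr$ be the orthogonal projection onto $\CF=\operatorname{span}\{e_d,\psi_d:0\le d\le20\}$, and $\pr_l$ the one onto $\operatorname{span}\{e_d:d<l\}$. The dimension of $\CF$ is bounded. So, with probability at least $1-\alpha$, the conclusions of Lemma \ref{lan} hold and $\|\pr\Xi\|+\|\pr\pr_l\Xi\|\le C$ for $0\le l\le20$. We work on this event.

For $\bx\in\R^{N+l}$ put $y=\sum_{d<l}x_de_d$. This map is injective by Proposition \ref{coord}. Let
\[
\CZ_l=\int_{\R^{N+l}}e^{\CE(y)}d\bx,\qquad\mathsf N_l(d\bx)=\CZ_l^{-1}e^{\CE(y)}d\bx.
\]
Under $\mathsf N_l$, the vector $y-\pr_l\Xi$ is standard Gaussian on the range of $\pr_l$. Thus $\pr y$ is Gaussian, with bounded dimension, bounded mean and covariance at most the identity. Gram--Schmidt orthogonalization gives
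\begin{equation}\label{step}
\CZ_l\le\|e_l\|\,\CZ_{l+1}\le Cs_l\CZ_{l+1}.
\end{equation}

Suppose that $\|\bx(Q)\|_+\le C$, and let $y$ correspond to $\bx^{(l)}(Q)$. Since $s_{21}\le Ck^{-7/2}$,
\begin{equation}\label{split}
\|\Phi(Q)-y-v\|\le Ck^{-7/2},\qquad v=\sum_{d=l}^{20}x_de_d\in\CF,\qquad\|v\|\le Cs_l.
\end{equation}
For $Q\in\CB$, Lemma \ref{lan} then gives
\begin{equation}\label{lik}
\ell(Q)=\CE(y)+\CE(\pr y+v)-\CE(\pr y)+O(1).
\end{equation}
Let $A\ge1$ be a constant to be chosen, and $l^*=\min\{d\ge0:s_d<A\}$. By \eqref{sizes}, $3\le l^*\le15$. We prove the statement with $Y_n=\mathcal D_n\CZ_{l^*}$.

\emph{Lower bound.} Take $l=l^*$. For some $C_1$ not depending on $A$, the set
\[
\mathcal A=\{\bx:\|\pr y\|\le C_1,\ \|y\|\le2k\}
\]
has $\mathsf N_{l^*}$-probability at least $1/2$. On $\mathcal A$, \eqref{test} gives $|x_d|\le CC_1/A$ for $0\le d<l^*$, and \eqref{head} gives $\|\bx\|_-\le k^{-2}$. Fix $A$ so large that $\mathcal A\subset\CG_{l^*}$. If $\bx^{(l^*)}(Q)\in\mathcal A$, then $\|\bx(Q)\|_+\le C$ by \eqref{apriori}. By \eqref{split}, $\|v\|\le CA$ and $Q\in\CB$. Hence $\ell(Q)\ge\CE(y)-C$ by \eqref{lik}, and Lemma \ref{spike}(ii) gives the lower bound.

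\emph{Upper bound.} Split $\CB$ according to the first $l\in\{0,\dots,l^*-1\}$ with $|x_l|>\delta$, and put $l=l^*$ if there is none. On the piece of index $l$ one has $\bx^{(l)}(Q)\in\CG_l$, by \eqref{onball}.

If $l=l^*$, then $\|v\|\le CA$, and \eqref{lik} gives $\ell(Q)\le\CE(y)+C(1+\|\pr y\|)$. By Lemma \ref{spike}(ii), this piece contributes at most $CY_n(\lambda_n-w)^{-2}$.

If $l<l^*$, then $|\langle\psi_l,\Phi\rangle|\ge\delta/2$ by \eqref{test}, so $\|\pr y+v\|\ge cs_l$. Since $\|v\|\le Cs_l$, in fact $\|\pr y+v\|\ge c(s_l+\|\pr y\|)$. Thus \eqref{lik} gives
\[
\ell(Q)\le\CE(y)+\frac{1-c}2\|\pr y\|^2-cs_l^2+C.
\]
The exponential of the second term has bounded mean under $\mathsf N_l$. By Lemma \ref{spike}(ii) and \eqref{step}, this piece contributes at most
\[
Ce^{-cs_l^2}\mathcal D_n\CZ_l(\lambda_n-w)^{-2}\le Cs_l^{15}e^{-cs_l^2}Y_n(\lambda_n-w)^{-2}\le CY_n(\lambda_n-w)^{-2}.\qedhere
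\]
\end{proof}

Let $S_n=\#\{i\le n:\xi_i\ne0\}$. Combining Proposition \ref{square} with Lemmas \ref{lan} and \ref{spike}, we reach the main result.

\begin{thm}\label{main}
Assume \eqref{H}. Then
\begin{align*}
P(\{0\})&=1-\eta_n+\eta_n\eps_{k_n}+O_\Pi(\eta_n\eps_{k_n}\Delta_{k_n}),\\
\frac{S_n}{n\eta_n}&=1-\eps_{k_n}+O_\Pi(\eps_{k_n}\Delta_{k_n}).
\end{align*}
In particular, let $\nu$ be fixed, supported in $(-M,M)$ and not singular with respect to Lebesgue measure. Then $S_n/(n\eta_n)\to1$ in posterior probability whenever $\sqrt n\,\eta_n\to\infty$.
\end{thm}

\begin{proof}
By Lemma \ref{lan} we may restrict to $\CB$, where $w\le\lambda_n+A_0\tau_n$. Let $A\ge4A_0$. The event $\{w<\lambda_n-A\tau_n\}$ is empty unless $\lambda_n>A\tau_n$. In that case
\begin{gather*}
\int_0^{\lambda_n-A\tau_n}\frac{w^{\theta_0-1}e^{-w}}{(\lambda_n-w)^2}\,dw\le C\lambda_n^{\theta_0-1}\Big(\frac1{\lambda_n}+\frac1{A\tau_n}\Big)\le\frac{2C\lambda_n^{\theta_0-1}}{A\tau_n},
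\end{gather*}
while
\begin{equation}\label{peak}
\int_{\lambda_n-2A_0\tau_n}^{\lambda_n-A_0\tau_n}\frac{w^{\theta_0-1}e^{-w}}{(\lambda_n-w)^2}\,dw\ge\frac{c\lambda_n^{\theta_0-1}}{\tau_n}.
\end{equation}
By Proposition \ref{square}, with probability at least $1-\alpha$ the part of this event in $\CB$ has posterior mass at most $CC_\alpha^2/A$. Hence $w=\lambda_n+O_\Pi(\tau_n)$.

On $\CB$ one has $|w/T-w|\le|T-1|\le k^3\eta/\Lambda$. This is $o(\tau_n)$, because $\eps_k\Delta_k\ge c^k=\Lambda^{-o(1)}$. The first formula follows.

Given $(\xi_i)$ and the data, $1-P(\{0\})$ is Beta$(\theta_1+S_n,\theta_0+n-S_n)$. So it equals $S_n/n+O_\Pi(n^{-1/2})$, and $n^{-1/2}=o(\tau_n)$. This gives the second formula. For the last statement use (A3), and note that $\eps_{2j+1}\le\int(1-\mu^2/M^2)^{2j}d\nu\to0$.
\end{proof}

\begin{rem}
The condition $\sqrt n\,\eta_n\to\infty$ cannot be weakened. The chi-square divergence between the one-observation laws with non-null fractions $\eta_n/2$ and $\eta_n$ is $O(\eta_n^2)$. If $\sqrt n\,\eta_n$ stays bounded, no procedure can tell these two fractions apart consistently.
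\end{rem}

We now show that the accuracy in Theorem \ref{main} is the best possible. For $\gamma>0$, let $\mathcal N_\gamma$ be the class of the $\nu$ that are as in \eqref{H} and satisfy $\nu([-x,x])\le C_*x^\gamma$ for all $x>0$. Put
\[
\varrho_n(\gamma)=\eta_n\Big(\frac{\log\log\Lambda}{\log\Lambda}\Big)^\gamma.
\]
The prior depends neither on $\gamma$ nor on $\eta_n$.

\begin{thm}\label{rates}
Let $\Lambda=\sqrt n\,\eta_n\to\infty$ and $\gamma>0$. Uniformly over $\nu\in\mathcal N_\gamma$ and $\eta\in[\eta_n/2,\eta_n]$,
\[
P(\{0\})-P_0(\{0\})=O_\Pi(\varrho_n(\gamma)).
\]
If $C_*$ is large and $b$ is small, no estimator of $P_0(\{0\})$ has error $o_P(\varrho_n(\gamma))$ uniformly over the same set.
\end{thm}

\begin{proof}
Fix an integer $r>\gamma/2$. Let $j$ be the largest odd integer with $jr<k$, and let $T_j$ be the Chebyshev polynomial. Then $q(\mu)=(MT_j(\mu/M)/(j\mu))^r$ satisfies $q(0)^2=1$ and $|q(\mu)|\le\min(1,M/(j|\mu|))^r$ on $I$. Hence $\eps_k\le\|q\|_\nu^2\le C_\gamma C_*k^{-\gamma}$. Since $\Delta_k\le C$, and Theorem \ref{main} allows arbitrary sequences $(\eta,\nu)$, the first statement follows.

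For the second one we match moments, as is customary for Gaussian mixtures \citep{WuYang20}. Let $\nu$ have density proportional to $|\mu|^{\gamma-1}(M'^2-\mu^2)^{-1/2}$ on $(-M',M')$, and let $\eta=\eta_n$. Write $K=K_{4k+1}$ and $\eps=\eps_{4k+1}$. By (A4), $|\eps K|\le1$ on $[-M',M']$ and $\eps\asymp k^{-\gamma}$. Put
\[
P_1=P_0+\tfrac12\eta\eps\,(\delta_0-K\nu).
\]
This is a probability with non-null fraction $\eta(1-\eps/2)$. Its non-null law has density between $1/2$ and $3$ with respect to $\nu$. As $B_j$ is the least squared norm of a monic polynomial of degree $j$, this law also belongs to $\mathcal N_\gamma$. The moments of $P_1$ and $P_0$ agree up to order $4k$. By \eqref{tail}, $n\chi^2(f_{P_1},f_0)=\|\Phi(P_1)\|^2\to0$. So the two samples are asymptotically indistinguishable, while their null masses differ by an amount of order $\varrho_n(\gamma)$.
\end{proof}

Our last result concerns the quantification of uncertainty. Let $BF_n$ be the Bayes factor of the prior $DP(\theta_0\delta_0+\theta_1H^c)$ against the prior $DP(\theta_1H^c)$, which has the same slab and no spike.

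\begin{thm}\label{failure}
Let $0<M_1,M_2<M$, and let $\nu$ have a density $g$ which is Lipschitz and strictly positive on $[-M_1,M_2]$ and zero elsewhere. Assume $\Lambda=\sqrt n\,\eta_n\to\infty$.
\begin{itemize}
\item[(i)] $P(\{0\})-P_0(\{0\})=\mathsf b_n(1+O_\Pi(1/k_n))$, where $\mathsf b_n$ is deterministic and
\[
\mathsf b_n\sim\pi g(0)\sqrt{M_1M_2}\;\eta_n\,\frac{\log\log\Lambda}{\log\Lambda}.
\]
\item[(ii)] Equal-tailed credible intervals for $P(\{0\})$, of any fixed level, contain $P_0(\{0\})$ with probability tending to zero.
\item[(iii)] If $\eta_n=1$, so that no effect is null, then $1/BF_n=O_P(k_n^{\theta_0-1})$. In particular $BF_n\to\infty$ in probability when $\theta a<1$.
\end{itemize}
\end{thm}

\begin{proof}
By (A3), assumption \eqref{H} holds, $k\eps_k\to\pi g(0)\sqrt{M_1M_2}$ and $\Delta_k=O(1/k)$. So (i) is Theorem \ref{main} with $\mathsf b_n=\eta_n\eps_{k_n}$. It shows that the posterior mass of $\{P(\{0\})\le P_0(\{0\})\}$ tends to zero, which gives (ii).

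In (iii) one has $\lambda_n=\eps_k$ and $\tau_n=\eps_k\Delta_k=o(\lambda_n)$. The mean of $T^ne^{-n(T-1)}$ is of order $n^{-1/2}$ under both priors. Hence $1/BF_n$ is of the order of
\[
\frac{\int e^\ell\,d\Pi(\cdot\,|\,w=0)}{\int e^\ell\,d\Pi}\le\frac{\CL(0)}{\int e^\ell\,d\Pi}+e^{k^3-k^6/4},
\]
where we used Lemma \ref{lan}. By Proposition \ref{square} and \eqref{peak}, the first term on the right is
\[
O_P\big(\lambda_n^{-2}\,\tau_n\lambda_n^{1-\theta_0}\big)=O_P\big(\Delta_k\eps_k^{-\theta_0}\big)=O_P(k^{\theta_0-1}).\qedhere
\]
\end{proof}

\begin{rem}
The condition $\theta a<1$ holds for every $a$ under the common choice $\theta=1$. Statement (iii) is one-sided, and we do not determine the behaviour of $BF_n$ for $\theta a\ge1$.
\end{rem}

\appendix
\section{}

\subsection{Moment spaces and orthogonal polynomials}

For (A1) and (A2) we refer to \cite{DS97}. A vector $m=(m_0,\dots,m_L)$ is identified with a linear functional on polynomials. For $i\le L$, consider the forms $q\mapsto m(\sigma q^2)$ on $\{q:\deg(\sigma q^2)\le i\}$. Their Gram determinants in the monomial basis are denoted by $\uH_i$ and $\oH_i$. The weights are, respectively, $\sigma=1$ and $\sigma=M^2-\mu^2$ for even $i$, and $\sigma=M+\mu$ and $\sigma=M-\mu$ for odd $i$. Empty determinants equal one. The vector $m$ is interior to the cone of moments of measures on $I$ exactly when the two forms of order $L$ are positive definite.

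Let $[m_i^-,m_i^+]$ be the range of the $i$-th moment given the previous ones. Set $r_i=m_i^+-m_i^-$ and $\can_i=(m_i-m_i^-)/r_i$.

\begin{itemize}
\item[(A1)] One has $m_i-m_i^-=\uH_i/\uH_{i-2}$ and $m_i^+-m_i=\oH_i/\oH_{i-2}$. These are the minima of the two forms of order $i$ over monic $q$ of maximal degree. Up to factors depending only on $i$ and $M$,
\[
r_{i+1}\propto m_0\prod_{j\le i}\can_j(1-\can_j)\propto\frac{\uH_i\oH_i}{\uH_{i-1}\oH_{i-1}}.
\]
\item[(A2)] After $I$ is mapped onto $[0,1]$, the Jacobi matrix has diagonal entries $\zeta_{2j-2}+\zeta_{2j-1}$ and off-diagonal entries $(\zeta_{2j-1}\zeta_{2j})^{1/2}$, $j\ge1$. Here $\zeta_0=\can_0=0$ and $\zeta_i=(1-\can_{i-1})\can_i$. The $j$ Gauss nodes are the eigenvalues of its upper $j\times j$ block. Equivalently, they are the eigenvalues of $m(\mu q^2)$ relative to $m(q^2)$ on $\{\deg q<j\}$.
\item[(A3)] If a compactly supported $\nu$ has a non-zero absolutely continuous part, then $\inf_jb_j>0$ \citep{Dombrowski78}. For $\nu$ as in Theorem \ref{failure}, the sequence $p_j(0)$ is bounded \citep[Theorems 7.1.3 and 7.3.3]{Szego75}, and $j\eps_j\to\pi g(0)\sqrt{M_1M_2}$ \citep{MNT91}.
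\item[(A4)] If $\nu(d\mu)\propto|\mu|^{\gamma-1}(M'^2-\mu^2)^{-1/2}d\mu$, then $K_{2j+1}(\mu)$ is a multiple of the Jacobi polynomial $P_j^{(\gamma/2,-1/2)}(1-2\mu^2/M'^2)$. Its modulus on $[-M',M']$ is largest at zero, and $K_{2j+1}(0)\asymp j^\gamma$ \citep[Section 4.5 and Theorem 7.32.1]{Szego75}.
\end{itemize}

\subsection{Other results used in the proofs}

The following is the Jacobi matrix model written in canonical moments, see also \cite{GR10}.

\begin{proposition}[\cite{KN04}]\label{KN}
Let $(z_1,\dots,z_J)$ have density proportional to $\prod_{i<j}|z_i-z_j|^{2t}$ on $I^J$, with $t>0$. Let $(W_1,\dots,W_J)$ be an independent Dirichlet$(t,\dots,t)$ vector. Then the canonical moments $\can_1,\dots,\can_{2J-1}$ of $\sum_iW_i\delta_{z_i}$ are independent, with
\begin{align*}
\can_{2j-1}&\sim\mathrm{Beta}\big((J-j)t+1,\,(J-j)t+1\big),\\
\can_{2j}&\sim\mathrm{Beta}\big((J-j)t,\,(J-j-1)t+2\big).
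\end{align*}
\end{proposition}

\begin{itemize}
\item[(A5)] If $F$ is positive and $\log F$ is bounded on $I$, the law of $FG$ has density
\[
\exp\Big(-\theta_1\int\log F\,dH^c+\int(1-1/F)\,dG\Big)
\]
with respect to that of $G$ \citep{TVY01}.
\item[(A6)] A polynomial $q$ of degree $j$ satisfies $\|q\|_{L^8(\varphi)}\le C^j\|q\|_{L^1(\varphi)}$ \citep[Chapter 5]{Janson97}.
\item[(A7)] The map $F\mapsto DP(\theta_1F)$ is weakly continuous on the probabilities on $I$ \citep{ST82}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Akhiezer(1965)]{Akhiezer65}
Akhiezer, N. I. (1965). \emph{The Classical Moment Problem}. Oliver and Boyd.

\bibitem[arXiv:2612.13478(2026)]{Local26}
arXiv:2612.13478 (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. Preprint.

\bibitem[Ascolani(2026)]{Ascolani26}
Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

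\bibitem[Bassetti and Ladelli(2019)]{BL19}
Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv preprint.

\bibitem[Bogdan et~al.(2008)]{Bogdan08}
Bogdan, M., Ghosh, J. K., and Tokdar, S. T. (2008). A comparison of the Benjamini--Hochberg procedure with some Bayesian rules for multiple testing. \emph{IMS Collections}, 1:211--230.

\bibitem[Cai and Jin(2010)]{CaiJin10}
Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38:100--145.

\bibitem[Canale et~al.(2017)]{Canale17}
Canale, A., Lijoi, A., Nipoti, B., and Pr\"unster, I. (2017). On the Pitman--Yor process with spike and slab base measure. \emph{Biometrika}, 104:681--697.

\bibitem[Dette and Studden(1997)]{DS97}
Dette, H. and Studden, W. J. (1997). \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley.

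\bibitem[Dombrowski(1978)]{Dombrowski78}
Dombrowski, J. (1978). Quasitriangular matrices. \emph{Proc. Amer. Math. Soc.}, 69:95--96.

\bibitem[Dunson et~al.(2008)]{Dunson08}
Dunson, D. B., Herring, A. H., and Engel, S. M. (2008). Bayesian selection and clustering of polymorphisms in functionally related genes. \emph{J. Amer. Statist. Assoc.}, 103:534--546.

\bibitem[Gamboa and Rouault(2010)]{GR10}
Gamboa, F. and Rouault, A. (2010). Canonical moments and random spectral measures. \emph{J. Theoret. Probab.}, 23:1015--1038.

\bibitem[Ghosal et~al.(2008)]{GRT08}
Ghosal, S., Roy, A., and Tang, Y. (2008). Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates. \emph{IMS Collections}, 1:105--115.

\bibitem[Ghosal and van~der Vaart(2001)]{GvdV01}
Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29:1233--1263.

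\bibitem[Gugushvili et~al.(2011)]{Gugu11}
Gugushvili, S., van Es, B., and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. \emph{J. Nonparametr. Stat.}, 23:1003--1029.

\bibitem[Ignatiadis and Kankanala(2026)]{IK26}
Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

\bibitem[Janson(1997)]{Janson97}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Killip and Nenciu(2004)]{KN04}
Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004(50):2665--2701.

\bibitem[Kim et~al.(2009)]{Kim09}
Kim, S., Dahl, D. B., and Vannucci, M. (2009). Spiked Dirichlet process prior for Bayesian multiple hypothesis testing in random effects models. \emph{Bayesian Anal.}, 4:707--732.

\bibitem[M\'at\'e et~al.(1991)]{MNT91}
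M\'at\'e, A., Nevai, P., and Totik, V. (1991). Szeg\H{o}'s extremum problem on the unit circle. \emph{Ann. of Math.}, 134:433--453.

\bibitem[Nakano et~al.(2026)]{NTT26}
Nakano, F., Trinh, H. D., and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

\bibitem[Nguyen(2013)]{Nguyen13}
Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.}, 41:370--400.

\bibitem[Sethuraman and Tiwari(1982)]{ST82}
Sethuraman, J. and Tiwari, R. C. (1982). Convergence of Dirichlet measures and the interpretation of their parameter. In \emph{Statistical Decision Theory and Related Topics III}, vol. 2, 305--315. Academic Press.

\bibitem[Spohn(2020)]{Spohn20}
Spohn, H. (2020). Generalized Gibbs ensembles of the classical Toda chain. \emph{J. Stat. Phys.}, 180:4--22.

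\bibitem[Szeg\H{o}(1975)]{Szego75}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

\bibitem[Tsilevich et~al.(2001)]{TVY01}
Tsilevich, N., Vershik, A., and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.}, 185:274--296.

\bibitem[Wu and Yang(2020)]{WuYang20}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.

\end{thebibliography}

\end{document}
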